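\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\title[A short proof of the MDP for mildly stationary autoregression]
{A short proof of moderate deviations for the mildly stationary autoregressive model with dependent errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jiang, Yang and Yu proved moderate deviation principles for the two least squares estimators in a mildly stationary AR(1) model with mildly stationary AR(1) errors. We give a short proof of their theorems. In the coordinates of the normalized lattice filter, both of their cases reduce to one martingale whose quadratic variation tends to the identity. Only textbook large deviation results are used. The Chen--Ledoux condition is not needed, and the range of scales is larger. The moderate deviations of the Durbin--Watson statistic follow as an application.
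\end{abstract}

\maketitle

\section{Introduction}

\noindent Autoregressions with roots close to the unit circle are a standard description of persistent time series, and their errors are often serially correlated. A basic model with both features is
\begin{equation}\label{model}
\left\{\begin{array}{l}
X_{k,n}=\theta_nX_{k-1,n}+\varepsilon_{k,n},\\
\varepsilon_{k,n}=\rho_n\varepsilon_{k-1,n}+V_k,
\end{array}\right.\qquad 1\le k\le n,
\end{equation}
where $X_{0,n}=\varepsilon_{0,n}=0$ and the $V_k$ are independent and identically distributed (i.i.d.). The coefficients are estimated by two successive least squares fits,
\[
\hat\theta_n=\frac{\sum_{k=1}^nX_{k,n}X_{k-1,n}}{\sum_{k=1}^nX_{k-1,n}^2},\qquad
\hat\rho_n=\frac{\sum_{k=1}^n\hat\varepsilon_{k,n}\hat\varepsilon_{k-1,n}}{\sum_{k=1}^n\hat\varepsilon_{k-1,n}^2},
\]
with residuals $\hat\varepsilon_{k,n}=X_{k,n}-\hat\theta_nX_{k-1,n}$ and $\hat\varepsilon_{0,n}=0$. A statistic whose denominator vanishes may be given any value.
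\vskip5pt

Consider first fixed coefficients in $(-1,1)$. For independent errors, moderate deviations of the least squares estimator were obtained by Worms \cite{Worms}. For AR(1) errors, Bercu \& Pro\"{i}a \cite{BP} proved the asymptotic normality of $\hat\theta_n$, $\hat\rho_n$ and the Durbin--Watson statistic, and Bitseki Penda {\it et al.} \cite{BDP} proved the corresponding moderate deviations.
\vskip5pt

Next, let the coefficients depend on $n$. Phillips \& Magdalinos \cite{PM} developed the limit theory for a root that tends to one more slowly than $1/n$. Moderate deviations in this regime are due to Miao {\it et al.} \cite{MWY} for order one, and to Pro\"{i}a \cite{Proia} for higher orders with distinct limiting roots. Jiang, Yang \& Yu \cite{JYY} treated the model \eqref{model} with $\theta_n\to1$ and $\rho_n\to\pm1$, which includes a double limiting root. Theirs is the only earlier proof of these results that we know. Following \cite{BDP}, it truncates both the regressors and the noise, and applies results of Puhalskii \cite{Pu97}, Djellout \cite{Dj}, Eichelsbacher \& L\"owe \cite{EL} and Bercu \& Touati \cite{BT}.
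\vskip5pt

Recall that random vectors $Y_n$ satisfy the large deviation principle (LDP) with speed $a_n^2$ and good rate function $I$ if $I\ge0$ has compact level sets and, for all Borel sets $F$,
\[
-\inf_{F^\circ}I\le\liminf_{n\to\infty}\frac{\log P(Y_n\in F)}{a_n^2}
\le\limsup_{n\to\infty}\frac{\log P(Y_n\in F)}{a_n^2}\le-\inf_{\bar F}I.
\]
Moderate deviations are LDPs at scales between the central limit theorem and the law of large numbers; see Dembo \& Zeitouni \cite{DZ}.
\vskip5pt

The purpose of this paper is to prove the theorems of \cite{JYY} by a shorter and more elementary argument. We write the model in the coordinates of the normalized lattice filter of Gray \& Markel \cite{GM}, which come from the Durbin--Levinson recursion \cite{Durbin}. The state then evolves through an orthogonal matrix, and all estimates depend on a single small parameter. Two other ideas are borrowed. Summing the recursion to express quadratic sums through martingales and boundary terms is the method of \cite{BP}, also used in \cite{BDP,JYY}. Deriving an LDP from an exponential martingale is the method of Puhalskii \cite{Pu94}; see also \cite{Dembo,Worms}. We prove the instance of it that we need.

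Section 2 states the results. Section 3 derives them from exact identities and two probabilistic lemmas, which are proved in Section 4.

\section{Main results}

\subsection{Assumptions}

Throughout, $EV_1=0$, $EV_1^2=\sigma^2>0$, and
\begin{equation}\label{gauss}
E\exp\{\alpha V_1^2\}<\infty\quad\text{for some }\alpha>0.
\end{equation}
Fix $\gamma_1,\gamma_2<0$ and let $\kappa_n\to\infty$. The two mildly stationary regimes are
\begin{align*}
&\text{(Case I)}&&\theta_n=1+\gamma_1/\kappa_n,\qquad\rho_n=1+\gamma_2/\kappa_n;\\
&\text{(Case II)}&&\theta_n=1+\gamma_1/\kappa_n,\qquad\rho_n=-1-\gamma_2/\kappa_n.
\end{align*}
They come with positive scales $b_n$ and $\lambda_n$ respectively, always assumed to satisfy
\begin{align*}
&\text{(A-I)}&&b_n\to\infty,\qquad n/b_n^4\to\infty,\qquad n/(b_n^2\kappa_n^3)\to\infty;\\
&\text{(A-II)}&&\lambda_n\to\infty,\qquad n/\lambda_n^4\to\infty,\qquad n/(\lambda_n^2\kappa_n)\to\infty.
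\end{align*}

These hypotheses follow from those of \cite{JYY}. That paper assumes \eqref{gauss}, and requires $b_n$, $n/(b_n^6\kappa_n^2)$ and $n/(b_n^2\kappa_n^5)$ to diverge in Case I, and $\lambda_n$, $n/(\lambda_n^6\kappa_n^6)$ and $n/(\lambda_n^2\kappa_n^{11})$ to diverge in Case II. It also imposes a condition involving $\log n$ and a Chen--Ledoux condition on $V_1^4$. We use neither.

\subsection{Moderate deviations}

Put
\[
\theta_n^*=\frac{\theta_n+\rho_n}{1+\theta_n\rho_n},\qquad\rho_n^*=\theta_n\rho_n\theta_n^*,\qquad
\Gamma=\begin{pmatrix}-\frac{\gamma_1\gamma_2(\gamma_1+\gamma_2)}2&0\\0&-2(\gamma_1+\gamma_2)\end{pmatrix}.
\]
The next three statements contain Theorems 2.1 and 2.2 and Corollary 2.1 of \cite{JYY}.

\begin{thm}\label{thmI}
In Case I, the LDP with speed $b_n^2$ and good rate function $\frac12x^\tau\Gamma^{-1}x$ holds on $\mathbb R^2$ for
\[
\frac1{b_n}\Big(\sqrt{n\kappa_n^3}\,(\hat\theta_n-\theta_n^*),\ \sqrt{n\kappa_n}\,(\hat\rho_n-\rho_n^*)\Big).
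\]
It holds for the two components with the respective good rate functions
\[
I_\theta(x)=-\frac{x^2}{\gamma_1\gamma_2(\gamma_1+\gamma_2)},\qquad I_\rho(x)=-\frac{x^2}{4(\gamma_1+\gamma_2)}.
\]
\end{thm}

\begin{thm}\label{thmII}
In Case II, the LDP with speed $\lambda_n^2$ holds for each component of
\[
\frac{\sqrt{n/\kappa_n}}{\lambda_n}\big(\hat\theta_n-\theta_n^*,\ \hat\rho_n-\rho_n^*\big),
\]
with good rate function
\[
J(x)=-\frac{(\gamma_1+\gamma_2)^3x^2}{16\gamma_1\gamma_2}.
\]
It also holds for the pair, with rate $J(x)$ at $(x,-x)$ and $+\infty$ off this line.
\end{thm}

The theorems apply to the Durbin--Watson statistic
\[
\hat d_n=\frac{\sum_{k=1}^n(\hat\varepsilon_{k,n}-\hat\varepsilon_{k-1,n})^2}{\sum_{k=1}^n\hat\varepsilon_{k,n}^2}.
\]

\begin{cor}\label{corDW}
Let $d_n^*=2(1-\rho_n^*)$ and $x>0$. In Cases I and II respectively,
\begin{align*}
\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt{n\kappa_n}}{b_n}|\hat d_n-d_n^*|\ge x\Big)&=\frac{x^2}{16(\gamma_1+\gamma_2)},\\
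\lim_{n\to\infty}\frac1{\lambda_n^2}\log P\Big(\frac{\sqrt{n/\kappa_n}}{\lambda_n}|\hat d_n-d_n^*|\ge x\Big)&=\frac{(\gamma_1+\gamma_2)^3x^2}{64\gamma_1\gamma_2}.
\end{align*}
\end{cor}

\subsection{Discussions}

\begin{enumerate}
\item The two cases enter only in the final computation of constants. Everything before it holds for arbitrary $\theta_n,\rho_n\in(-1,1)$ under condition \eqref{H} below. In particular, the two roots may approach the unit circle at different speeds.

\item Changing the signs of both $\theta_n$ and $\rho_n$ changes only the sign of $t$ among the constants \eqref{const}. So the results also hold in the two mirror cases discussed in \cite{JYY}, whether or not $V_1$ is symmetric.

\item The conditions $n/b_n^4\to\infty$ and $n/\lambda_n^4\to\infty$ are needed only for one union bound, in Lemma \ref{lem-qv}(a). We do not claim that they are necessary.
\end{enumerate}

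\section{Moderate deviations for $\hat\theta_n$, $\hat\rho_n$ and $\hat d_n$}

The statistics do not change when the noise is rescaled, so we take $\sigma=1$. We usually drop the row index $n$, and $\sum$ means $\sum_{k=1}^n$. For $\theta,\rho\in(-1,1)$, define
\begin{equation}\label{const}
p=\theta\rho,\qquad t=\theta^*,\qquad q=\sqrt{1-p^2},\qquad c=\sqrt{1-t^2},\qquad s=\frac{qc}{1+p}.
\end{equation}
Then $c^2=(1-\theta^2)(1-\rho^2)/(1+p)^2$, and
\begin{equation}\label{elem}
0<q,c\le1,\qquad\frac1{1+p}=\frac{1-p}{q^2}\le\frac2{q^2}.
\end{equation}
Given a scale $a=a_n$, put $h=a/\sqrt n$. We work under the condition
\begin{equation}\label{H}
a\to\infty,\qquad a^4/n\to0,\qquad\omega:=\frac h{qc}\to0.\tag{H}
\end{equation}
We check in Section 3.3 that this is (A-I) in Case I and (A-II) in Case II.

\subsection{Decomposition of estimators}

With $X_{-1}=X_0=0$, the model reads $X_k=(1+p)tX_{k-1}-pX_{k-2}+V_k$. The lattice coordinates are
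\[
x_k=qcX_k,\qquad y_k=q(X_{k-1}-tX_k),\qquad u_k=q(X_k-tX_{k-1}).
\]
Substitution gives, for $1\le k\le n$,
\begin{equation}\label{lattice}
u_k=qV_k-py_{k-1},\qquad
Z_k:=\begin{pmatrix}x_k\\y_k\end{pmatrix}=U\begin{pmatrix}x_{k-1}\\u_k\end{pmatrix},\qquad
U=\begin{pmatrix}t&c\\c&-t\end{pmatrix}.
\end{equation}
The matrix $U$ is orthogonal and is its own inverse. Hence
\begin{equation}\label{orth}
x_k^2+y_k^2=x_{k-1}^2+u_k^2,\qquad x_{k-1}=tx_k+cy_k,
\end{equation}
and these relations are trivially true for $k=0$ as well. Set
\begin{gather*}
W=\begin{pmatrix}W_1\\W_2\end{pmatrix}=\frac1{nh}\sum Z_{k-1}V_k,\qquad
\Sigma=\begin{pmatrix}A&B\\B&C\end{pmatrix}=\frac1n\sum Z_{k-1}Z_{k-1}^\tau,\\
L=\frac1n\sum V_k^2,\qquad R=\frac{|Z_n|^2}n,\qquad\beta=\frac{x_nx_{n-1}}{nc}.
\end{gather*}
By \eqref{orth}, the boundary terms satisfy
\begin{equation}\label{bdry}
x_{n-1}^2+u_n^2=nR,\qquad|\beta|\le R/c.
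\end{equation}

\begin{lem}\label{lem-id}
The entries of $\Sigma$ satisfy
\begin{align}
q^2(L-C)&=2pqhW_2+R,\label{idC}\\
(1+p)B&=qhW_1-\beta,\label{idB}\\
c^2(A-C)&=2tcB+x_{n-1}^2/n.\label{idA}
\end{align}
\end{lem}

\begin{proof}
We first note that
\begin{equation}\label{sums}
\frac1n\sum u_k^2=C+R,\qquad\frac1n\sum x_{k-1}u_k=B+\beta.
\end{equation}
The first equality is the sum over $k$ of the first relation in \eqref{orth}. For the second, sum $x_kx_{k-1}=tx_{k-1}^2+cx_{k-1}u_k$ over $1\le k\le n$, and subtract the sum of $x_kx_{k-1}=tx_k^2+cx_ky_k$ over $0\le k<n$.

Inserting $u_k=qV_k-py_{k-1}$ in \eqref{sums} gives \eqref{idC} and \eqref{idB}. Squaring $x_{k-1}=tx_k+cy_k$ and summing over $0\le k<n$ gives \eqref{idA}.
\end{proof}

For the estimators, write
\[
D=\frac{\hat\theta-t}c,\qquad e_k=q\hat\varepsilon_k=u_k-Dx_{k-1},\qquad S=\frac1n\sum e_{k-1}^2.
\]

\begin{lem}\label{lem-dec}
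If $A>0$, then
\begin{equation}\label{decD}
AD=B+\beta,\qquad S=C+R-AD^2-e_n^2/n.
\end{equation}
If also $S>0$, then
\begin{equation}\label{decrho}
S\hat\rho=\hat\theta\,(pC-qhW_2+DB).
\end{equation}
\end{lem}

\begin{proof}
The normal equation for $\hat\theta$ is $\sum e_kx_{k-1}=0$. It gives $\sum x_{k-1}u_k=nAD$ and $\sum e_k^2=\sum u_k^2-nAD^2$, so \eqref{decD} follows from \eqref{sums}. Next, $e_{k-1}+\hat\theta y_{k-1}=(1-t\hat\theta)x_{k-1}/c$. Using the normal equation again,
\[
\sum e_ke_{k-1}=-\hat\theta\sum e_ky_{k-1}=-\hat\theta\sum(qV_k-py_{k-1}-Dx_{k-1})y_{k-1},
\]
which is \eqref{decrho}.
\end{proof}

\subsection{Martingales and predictable quadratic variations}

Call a sequence of events $F_n$ \emph{negligible} if $a^{-2}\log P(F_n)\to-\infty$. For constants $r_n>0$, write $\xi_n=o_e(r_n)$ if $\{|\xi_n|>\delta r_n\}$ is negligible for every $\delta>0$. Write $\xi_n=O_e(r_n)$ if
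\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}a^{-2}\log P(|\xi_n|>\ell r_n)=-\infty.
\]
By the union bound, these symbols obey the same rules as $o_P$ and $O_P$. In particular, $O_e(1)o_e(1)=o_e(1)$, $(1+o_e(1))^{-1}=1+o_e(1)$, and $O_e(r_n)=o_e(1)$ if $r_n\to0$. Changes on negligible events do not affect them.

Let $\mathcal F_k=\sigma(V_1,\dots,V_k)$. The vector $aW$ is the terminal value of an $(\mathcal F_k)$-martingale with predictable quadratic variation $\Sigma$. The following lemma is proved in Section 4.

\begin{lem}\label{lem-qv}
Assume \eqref{H}. Then

\noindent{\rm(a)} $R=O_e(h^2)$ and $h\max_{k\le n}|Z_k|=o_e(1)$;

\noindent{\rm(b)} $W=O_e(1)$ and $\Sigma=\mathrm{Id}+o_e(1)$.
\end{lem}

\subsection{Moderate deviations for $(\hat\theta_n,\hat\rho_n)$}

All our LDPs are images of the next one, which is also proved in Section 4.

\begin{lem}\label{lem-mdp}
Under \eqref{H}, $W$ satisfies the LDP on $\mathbb R^2$ with speed $a^2$ and good rate function $|w|^2/2$.
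\end{lem}

By the contraction principle and exponential equivalence \cite[Theorems 4.2.1 and 4.2.13]{DZ}, it follows that for any fixed matrix $T$, a sequence of the form $TW+o_e(1)$ satisfies the LDP with speed $a^2$ and good rate function
\begin{equation}\label{contr}
x\mapsto\inf\{|w|^2/2:\ Tw=x\}.
\end{equation}
It remains to put the estimators in this form.

\begin{prop}\label{prop}
Under \eqref{H}, we have $S=1+o_e(1)$, $e_n^2/n=O_e(h^2)$, and
\begin{align}
h^{-1}(\hat\theta-\theta^*)&=sW_1+o_e(s),\label{exp1}\\
h^{-1}(\hat\rho-\rho^*)&=psW_1-tqW_2+o_e(s+q).\label{exp2}
\end{align}
\end{prop}

\begin{proof}
We use Lemma \ref{lem-qv} throughout; in particular, $\{A=0\}$ is negligible. Put $\eta=qh/(1+p)$. Then $c\eta=hs$, and \eqref{elem} gives $\eta\le2c\omega\to0$. Thus
\begin{equation}\label{small}
\eta^2\le2\omega\,hs,\qquad h^2\le h^2/c=\omega\,hq.
\end{equation}
By \eqref{bdry} and \eqref{small}, $\beta=o_e(hq)$. So \eqref{idB} and \eqref{decD} yield
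\[
B=\frac{qhW_1-\beta}{1+p}=O_e(\eta),\qquad
D=\frac{qhW_1+p\beta}{(1+p)A}=\eta\,(W_1+o_e(1)).
\]
Since $\hat\theta-t=cD$, this proves \eqref{exp1}, and also $\hat\theta=t+o_e(1)$.

By \eqref{bdry} and the Cauchy--Schwarz inequality, $e_n^2/n\le(1+D^2)R=O_e(h^2)$. Hence \eqref{decD} gives $S=C+O_e(h^2+\eta^2)=1+o_e(1)$, so $\{S=0\}$ is negligible. Now \eqref{decrho} and \eqref{small} give
\[
\hat\rho-p\hat\theta=\frac{\hat\theta}S\big(-qhW_2+O_e(h^2+\eta^2)\big)=-tqhW_2+o_e(hs+hq).
\]
Adding $p\hat\theta-\rho^*=p(\hat\theta-\theta^*)$ proves \eqref{exp2}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thmI} and \ref{thmII}]
Let $g=-(\gamma_1+\gamma_2)>0$. In both cases $\theta,\rho\in(-1,1)$ for large $n$, and
\[
q^2\sim2g/\kappa,\qquad(1-\theta^2)(1-\rho^2)\sim4\gamma_1\gamma_2/\kappa^2.
\]

In Case I, take $a=b_n$. Here $p,t\to1$ and $c^2\sim\gamma_1\gamma_2/\kappa^2$, so \eqref{H} is (A-I). Moreover $\kappa^3s^2\to g\gamma_1\gamma_2/2=\Gamma_{11}$ and $\kappa q^2\to2g=\Gamma_{22}$. By Proposition \ref{prop}, the vector in Theorem \ref{thmI} equals
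\[
\big(\sqrt{\Gamma_{11}}\,W_1,\ -\sqrt{\Gamma_{22}}\,W_2\big)+o_e(1).
\]

In Case II, take $a=\lambda_n$. Here $1+p\sim g/\kappa$ and $c^2\to4\gamma_1\gamma_2/g^2$, so \eqref{H} is (A-II). Moreover $s^2/\kappa\to\nu:=8\gamma_1\gamma_2/g^3$. By Proposition \ref{prop}, the vector in Theorem \ref{thmII} equals
\[
\sqrt\nu\,(W_1,\ -W_1)+o_e(1).
\]

Apply \eqref{contr} to these vectors and to their components. Since $J(x)=x^2/(2\nu)$, this gives all the stated rate functions.
\end{proof}

\subsection{Moderate deviations for $\hat d_n$}

\begin{proof}[Proof of Corollary \ref{corDW}]
Expanding the square in the numerator of $\hat d$ gives, when $S>0$,
\[
\hat d=\frac{2S(1-\hat\rho)+e_n^2/n}{S+e_n^2/n}=2(1-\hat\rho)+(2\hat\rho-1)\frac{e_n^2/n}{S+e_n^2/n}.
\]
By Proposition \ref{prop}, $\hat\rho=O_e(1)$ and the last term is $O_e(h^2)=o_e(hq)$. Therefore
\[
\hat d-d^*=-2(\hat\rho-\rho^*)+o_e(h\kappa^{-1/2})
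\]
in both cases. By \eqref{contr}, the normalized statistic satisfies the LDP with rate function $I_\rho(x/2)$ in Case I and $J(x/2)$ in Case II. These functions are continuous, even and increasing on $[0,\infty)$, so the stated limits follow.
\end{proof}

\section{Technical appendix}

Let $\Lambda(z)=\log Ee^{zV_1}$. There is a constant $K$ such that
\begin{equation}\label{cum}
0\le\Lambda(z)\le Kz^2,\qquad|\Lambda(z)-z^2/2|\le K|z|^3,\qquad z\in\mathbb R.
\end{equation}
Indeed, $\Lambda\ge0$ by Jensen's inequality. The upper bounds follow from Taylor's formula for $|z|\le1$, and from \eqref{gauss} and $zV_1\le\alpha V_1^2+z^2/(4\alpha)$ for $|z|\ge1$.

If $\xi_k$ is real and $\mathcal F_k$-measurable for each $k$, successive conditioning gives
\begin{equation}\label{expmart}
E\exp\Big\{\sum\big(\xi_{k-1}V_k-\Lambda(\xi_{k-1})\big)\Big\}=1.
\end{equation}

\subsection{Proof of Lemma \ref{lem-qv}}

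(a) We claim that $E\langle v,Z_k\rangle^2\le|v|^2$ for all $v\in\mathbb R^2$. This is clear for $k=0$. With $w=Uv$, \eqref{lattice} gives
\[
\langle v,Z_k\rangle=w_1x_{k-1}-pw_2y_{k-1}+qw_2V_k.
\]
By induction and independence, its second moment is at most $w_1^2+p^2w_2^2+q^2w_2^2=|v|^2$, as claimed.

Thus each coordinate of $Z_k$ has the form $\sum_jm_jV_j$, with deterministic $m_j$ and $\sum_jm_j^2\le1$. By \eqref{cum}, its Laplace transform is at most $e^{Kz^2}$. Markov's inequality now gives
\[
P(|Z_k|>r)\le4e^{-r^2/(8K)},\qquad r>0.
\]
Taking $r=\ell a$ shows that $Z_n=O_e(a)$, that is, $R=O_e(h^2)$. Taking $r=\delta/h$ gives
\[
P\Big(h\max_{k\le n}|Z_k|>\delta\Big)\le4n\exp\Big\{-\frac{\delta^2n}{8Ka^2}\Big\}.
\]
Since $a^4/n\to0$, both $a^2$ and $\log n$ are $o(n/a^2)$. So this event is negligible.
\vskip5pt

(b) Put $\Delta=\omega|W|+R/(qc)^2$. By part (a), $R/(qc)^2=O_e(\omega^2)=o_e(1)$. Using \eqref{elem} and \eqref{bdry}, the three identities of Lemma \ref{lem-id} give in turn
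\begin{equation}\label{tri}
|C-L|\le2\Delta,\qquad|B|\le2c\Delta,\qquad|A-C|\le5\Delta.
\end{equation}
By \eqref{gauss} and Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, $P(|L-1|>\delta)$ decays exponentially in $n$ for each $\delta>0$. So $L=1+o_e(1)$. It therefore suffices to prove $W=O_e(1)$, since then $\Delta=o_e(1)$.

Apply \eqref{expmart} with $\xi_k=\pm hx_k$ and with $\xi_k=\pm hy_k$, recalling that $nh^2=a^2$. By \eqref{cum} and Markov's inequality, outside an event of probability at most $4e^{-\ell a^2}$ we have $|W_1|\le KA+\ell$ and $|W_2|\le KC+\ell$. By \eqref{tri}, $A+C\le2L+9\Delta$. Hence, outside the same event,
\[
(1-9K\omega)|W|\le2KL+9KR/(qc)^2+2\ell=2K+2\ell+o_e(1).
\]
As $\omega\to0$ and $\ell>0$ is arbitrary, $W=O_e(1)$.\qed

\subsection{Proof of Lemma \ref{lem-mdp}}

Stop the martingale by setting
\[
Z_k'=Z_k\mathbf 1\{|Z_0|^2+\dots+|Z_k|^2\le3n\},\qquad W'=\frac1{nh}\sum Z_{k-1}'V_k.
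\]
For $v\in\mathbb R^2$, let $G(v)=a^{-2}\sum\Lambda(h\langle v,Z_{k-1}'\rangle)$. Since $Z_k'$ is $\mathcal F_k$-measurable, \eqref{expmart} gives
\begin{equation}\label{one}
E\exp\{a^2(\langle v,W'\rangle-G(v))\}=1.
\end{equation}

We always have $\sum|Z_{k-1}'|^2\le3n$, so $0\le G(v)\le3K|v|^2$. The event $\{A+C>3\}$ is negligible by Lemma \ref{lem-qv}. Outside it, $Z_k'=Z_k$ for all $k<n$, so $W'=W$ and, by \eqref{cum},
\[
\big|G(v)-\tfrac12v^\tau\Sigma v\big|\le3K|v|^3\,h\max_{k\le n}|Z_k|.
\]
Lemma \ref{lem-qv} thus gives $G(v)=|v|^2/2+o_e(1)$. Because $G(v)$ is bounded uniformly in $n$, splitting the expectation according to whether $|G(v)-|v|^2/2|\le\delta$ shows that
\begin{equation}\label{Glim}
a^{-2}\log Ee^{a^2\mu G(v)}\to\mu|v|^2/2,\qquad\mu\in\mathbb R.
\end{equation}

Let $\varphi_n(v)=a^{-2}\log Ee^{a^2\langle v,W'\rangle}$, and take $r,r'>1$ with $1/r+1/r'=1$. H\"older's inequality and \eqref{one}, used at $rv$ and at $v/r$ respectively, give
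\begin{align*}
Ee^{a^2\langle v,W'\rangle}&\le\big(Ee^{a^2(r'/r)G(rv)}\big)^{1/r'},\\
1&\le\big(Ee^{a^2\langle v,W'\rangle}\big)^{1/r}\big(Ee^{-a^2r'G(v/r)}\big)^{1/r'}.
\end{align*}
By \eqref{Glim},
\[
\frac{|v|^2}{2r}\le\liminf_{n\to\infty}\varphi_n(v)\le\limsup_{n\to\infty}\varphi_n(v)\le\frac{r|v|^2}2.
\]
Letting $r\downarrow1$, we get $\varphi_n(v)\to|v|^2/2$ for every $v$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} states that when such a limit is finite and differentiable everywhere, the LDP holds with its Legendre transform as good rate function. So $W'$ satisfies the LDP with speed $a^2$ and rate function $|w|^2/2$. Since $W=W'$ outside a negligible event, so does $W$.\qed

\end{document}
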